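# One Extra Source Can Hide Any Grouping Structure in Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) with auxiliary variables has been extended to sources that form irreducible independent groups. Existing results give sufficient conditions for recovering these groups. We ask whether the data at least determine their number and sizes, as they do for linear mixtures. They do not. For any two lists of sizes with the same sum, we construct a model with one additional scalar source and full-rank changes across domains that realizes both lists. In particular, $n$ mutually independent sources can be observationally equivalent to one scalar and one irreducible group of size $n-1$. For a conditionally Gaussian family we find all irreducible groupings, and show that their numbers of groups can form any nonempty finite set of integers greater than one. Finally, we prove that the $(2n+1)$-domain variability assumption of Zheng and Zhang (2023) guarantees a unique grouping exactly when no group has more than two sources.

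## 1 Introduction

Nonlinear ICA seeks latent sources $s$ behind observations $x=f(s)$. One distribution is not enough, since any smooth density can be transformed into independent coordinates (Hyvärinen and Pajunen, 1999). Recovery becomes possible when the sources change sufficiently across domains indexed by an auxiliary variable (Hyvärinen et al., 2019).

Sources are often independent only between groups. For linear mixtures with finite second moments, the decomposition into irreducible groups is unique apart from rotations of its Gaussian part (Theis, 2006; Gutch and Theis, 2012). The list of sizes is therefore a property of the data. In linear Gaussian models with several datasets, two equivalent groups can be mixed, but this leaves their sizes unchanged (Lahat and Jutten, 2019).

Several works carry groups over to nonlinear mixtures. Setlur et al. (2020) consider groups of one known size. Zheng and Zhang (2023, Thm. 4.3) allow irreducible groups of various sizes, assuming that the first and pure second derivatives of the log-density vary independently over $2n+1$ domains. Zhang et al. (2024) recover the latent Markov network using one further domain for each of its edges. These works leave open whether a nonlinear model has a well-defined grouping structure in the first place.

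We show that it need not. With one extra scalar source, any two grouping structures can describe the same data (Thm. 3.1). The groupings of one model can encode the maximal independent sets of an arbitrary graph (Thm. 3.2, Cor. 3.3). Sizes can be ambiguous without any scalar group, even when both groupings satisfy the assumption of Zheng and Zhang (Thm. 3.4). We then give a condition that restores uniqueness (Thm. 4.1), and use it to find exactly the sizes for which their assumption suffices (Thm. 4.2).

## 2 Preliminaries

The data are generated by
$$x=f(s),\qquad s\sim p(s\mid u),\qquad u\in\{u_0,\dots,u_K\}.\tag{1}$$
Here $s$ ranges over a connected $n$-dimensional manifold $\mathcal S$, the densities are smooth and positive, and $f$ is a smooth embedding into $\mathbb R^m$ with $m\ge n$. Smooth means $C^\infty$. We write $z\cong z'$ when two variables are diffeomorphic functions of each other.

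**Definition 2.1.** A *grouping* is a diffeomorphism $s\mapsto(z_1,\dots,z_d)$ onto a product of connected manifolds of positive dimension such that $z_1,\dots,z_d$ are independent in every domain. The *size* of the group $z_j$ is its dimension. Groupings that agree up to order and $\cong$ are regarded as equal.

**Definition 2.2.** A group is *irreducible* if its own family of distributions has no grouping with two groups. A grouping is irreducible if all its groups are.

Repeated splitting always produces an irreducible grouping. Each one is a model that fits all domains exactly, so subspace-wise identifiability means that there is only one.

Define the vector of log-density ratios
$$L(s)=\big(\log p(s\mid u_k)-\log p(s\mid u_0)\big)_{k=1}^K.$$

**Definition 2.3.** We use two variability conditions, each required at every point.

- **(V1)** The $n$ vectors $\partial_iL$ are linearly independent.
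- **(V2)** In the coordinates chosen for the groups, the $2n$ vectors $\partial_iL,\ \partial_i^2L$ are linearly independent.

These are Assumption i of Thm. 4.1 and Assumption ii of Thm. 4.3 in Zheng and Zhang (2023). They need at least $n+1$ and $2n+1$ domains, respectively.

That paper has invariant sources $s_I$ as well as changing sources $s_D$. We may omit the former. Indeed, under (V1) the identity $L(s_D)=\hat L(\hat s_D)$ makes the Jacobian between true and estimated sources block triangular, so $\hat s_D\cong s_D$.

## 3 Non-identifiability of grouping structures

Our main result is that two lists of sizes can always coexist once a scalar source is present.

**Theorem 3.1.** *Let $(n_1,\dots,n_d)$ and $(n'_1,\dots,n'_{d'})$ be lists of positive integers, each with sum $n-1$. There is a model (1) with $n$ sources such that:*

*i. It has $n+1$ domains and satisfies (V1).*

*ii. It has an irreducible grouping with sizes $(n_1,\dots,n_d,1)$.*

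*iii. It has an irreducible grouping with sizes $(n'_1,\dots,n'_{d'},1)$.*

The proof is in Appx. A.1. The densities and both groupings are real analytic. The domains come from an $n$-parameter exponential family, and adding more of its members removes neither grouping. The extra source cannot be dropped from the statement, because the list $(n)$ coexists with no other.

The data have density proportional to $e^{-\theta^\top x}$ on one side of a hypersurface. Each point is reached by starting on the hypersurface and moving in a fixed direction. By memorylessness, the distance travelled is independent of the starting point. Changing the direction reweights the starting point by a determinant, and we can prescribe how this determinant factors in two directions at once.

For the region bounded by a hyperbola, this change of direction is a case of the Matsumoto–Yor property (Letac and Wesołowski, 2000), where all groups are scalars. A grouping also factors the law of $L$ under convolution, and such factorizations are classically non-unique (Linnik and Ostrovskii, 1977). The difficulty here is that the factors must come from a diffeomorphism, have prescribed dimensions, and admit no nonlinear splitting.

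### 3.1 Results with modulated Gaussian sources

In a second family we can list every irreducible grouping. Let $s=(a,y)\in\mathbb R^p\times\mathbb R^k$ with $p\ge1$, and
$$y\mid a,u\ \sim\ \mathcal N\big(\theta_u,\ \sigma_u^2\,\Sigma(a)\big),\tag{2}$$
where $\Sigma(a)$ is smooth and positive definite. We call $a$ the *modulator*.

The *standard domains* consist of a base domain, with $a\sim\mathcal N(0,I)$, $\theta=0$ and $\sigma=1$, and one domain for each of the following changes:

- set $\theta$ to a coordinate vector;
- set $\sigma^2=1/2$;
- tilt the law of $a$ by $e^{a_\alpha}$, or by $e^{-a_\alpha a_\beta/2}$ with $\alpha\le\beta$.

Borrowing a term from von Bünau et al. (2009), call a subspace $E\subseteq\mathbb R^k$ *stationary* if $v^\top\Sigma(a)v$ is constant in $a$ for each $v\in E$. By polarization, $E$ has a basis matrix $B$ with $B^\top\Sigma(a)B=I$ for all $a$. Put
$$c=B^\top y,\qquad r=y-\Sigma(a)Bc\in E^\perp.\tag{3}$$

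**Theorem 3.2.** *Suppose that the domains of model (2) include the standard ones. Then (V1) holds, and the irreducible groupings are exactly*
$$\big((a,r),\ c_1,\dots,c_{\dim E}\big),$$
*where $E$ is a stationary subspace that is maximal under inclusion and $B$ is any basis as above.*

The proof is in Appx. A.2. Maximal stationary subspaces can have different dimensions, which has the following consequences (Appx. A.3).

**Corollary 3.3.** *For every $p\ge1$ and every graph $G$ on $k$ vertices, there is a model (2) whose irreducible groupings have exactly the size lists $(n-|I|,1,\dots,1)$, where $I$ ranges over the maximal independent sets of $G$. Moreover:*

*i. Every nonempty finite set of integers greater than one is the set of numbers of groups in the irreducible groupings of some model.*

*ii. For each $\delta>0$, given formulas for the densities, it is NP-hard to approximate the largest number of independent groups within a factor $n^{1-\delta}$.*

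*iii. For each $p\ge3$, a model with two irreducible groups satisfying (V2) can also have an irreducible grouping with $\binom p2+1$ groups.*

A single edge gives a version of Basu's (1959) example of non-unique ancillary statistics, with the unknown correlation replaced by a latent source. Encoding independent sets by isotropic subspaces follows Bei et al. (2021), who treat alternating forms.

Both constructions so far use scalar groups. By letting several modulated groups exchange dimensions, we can remove them (Appx. A.4).

**Theorem 3.4.** *Let $(n_1,\dots,n_d)$ and $(n'_1,\dots,n'_d)$ have the same sum, with $d\ge2$ and all entries at least $2$. Some model satisfying (V1) has irreducible groupings with these sizes and no group in common. Both groupings can be made to satisfy (V2) if, for every $j$,*
$$\max(n_j,n'_j)\le\binom{\min(n_j,n'_j)}2.$$

For instance, sizes $(5,5)$ and $(4,6)$ can fit the same data while both satisfy (V2).

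## 4 Identifiability with rigid groups

We now give a condition on the true model that excludes these ambiguities. Let $H(v,w)$ be the second derivative $D^2L(v,w)$ modulo the image of $DL$. This symmetric vector-valued form does not depend on coordinates.

**Theorem 4.1.** *Let $(a,b)$ be a grouping of model (1), with tangent spaces $T_a$ and $T_b$. Assume:*

*i. (V1) holds and $a$ is irreducible.*

*ii. (Rigidity) On a dense set of points, the only linear maps $\xi:T_b\to T_a$ and $\zeta:T_a\to T_b$ satisfying*
$$H(v,\xi w)=H(\zeta v,w)\qquad\text{for all }v\in T_a,\ w\in T_b\tag{4}$$
*are $\xi=0$ and $\zeta=0$.*

*Then $a$ occurs in every irreducible grouping. In particular, an irreducible grouping whose groups are all rigid is unique.*

The proof is in Appx. A.5. Eq. (4) comes from joint block diagonalization of matrices (Cai and Liu, 2017). The theorem turns this pointwise condition into global nonlinear uniqueness, without prior knowledge of the number or sizes of the groups.

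The condition of Zhang et al. (2024) implies rigidity: it makes the images of $H$ on different groups linearly independent, and gives $H(v,v)\ne0$ for $v\ne0$. For fully connected groups it needs $2n+1+\sum_j\binom{n_j}2$ domains. Rigidity can hold with $n+3$ domains for any sizes (Sec. 5).

We can now determine the reach of (V2). The proof is in Appx. A.6.

**Theorem 4.2.** *Fix sizes $(n_1,\dots,n_d)$ with $d\ge2$. The following are equivalent:*

*i. Whenever an irreducible grouping with these sizes satisfies (V2), it is the only irreducible grouping of its model.*

*ii. Every $n_j$ is at most $2$.*

*When ii fails, there is a counterexample whose second grouping has the same sizes and also satisfies (V2).*

Zheng and Zhang (2023, Thm. 4.3) derive identifiability of the changing groups from (V2) for all sizes. Their differentiation omits the mixed second derivatives within a group. Thm. 4.2 shows that the implication survives for scalars and pairs, and for no other sizes.

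Their statement also lists an Assumption iii, which their proof uses only for the invariant sources. As written it cannot hold, since the complement of a point has probability one in every domain. Our counterexamples therefore concern the implication from (V2).

## 5 Examples

**Three independent sources.** Let $g(t)=\int_0^t(2+\tanh^3v)\,dv$ and
$$x=\big(g(t_1),\ g(t_2),\ \tau-t_1-t_2\big),\qquad t\in\mathbb R^2,\ \tau>0.$$
Give $x$ a density proportional to $e^{-\theta^\top x}$ on its range, with $\theta$ near $(1,1,2)$. Then $t_1,t_2,\tau$ are independent. For small $\varepsilon>0$, the same range is parametrized by
$$x=\big(g(\hat t_1)-\varepsilon\hat\tau,\ g(\hat t_2)-\varepsilon\hat\tau,\ \hat\tau-\hat t_1-\hat t_2\big).$$
The scalar $\hat\tau$ is again independent of the other two variables. Their density now contains the factor $(g'(\hat t_1)-\varepsilon)(g'(\hat t_2)-\varepsilon)-\varepsilon^2$, and Appx. A.1 shows that no diffeomorphism separates them. A method that extracts $\hat\tau$ first can never reach the three independent sources.

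**Few domains.** Let group $j$ have density proportional to
$$\exp\big(-|z_j|^4+\theta_j^\top z_j+(\lambda+j\mu)|z_j|^2\big),$$
and use $n+3$ affinely independent values of $(\theta,\lambda,\mu)$.

In any splitting of group $j$, both $z_j$ and $|z_j|^2$ are sums of functions of the two parts. This forces an orthogonal linear splitting, which the quartic term excludes. So the groups are irreducible.

On group $j$, $H(v,w)$ is identified with $\langle v,w\rangle(1,j)$. The vectors $(1,j)$ are pairwise non-parallel, so every group is rigid and the grouping is unique.

## 6 Conclusion

Under nonlinear mixing, irreducibility and full-rank changes determine neither the number nor the sizes of the groups. The second-order condition (V2) guarantees uniqueness only for scalars and pairs, while rigidity does so for all sizes. Our negative results are worst-case constructions, and we have not studied how often nearby models arise in data. We also leave open whether the scalar in Thm. 3.1 can be removed when both lists have at least two entries, for example for $(1,1,1,1)$ and $(2,2)$.

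## Appendix A: Proofs

A function is *additive* for a grouping if it is a sum of functions of single groups. Conditional laws along a submersion are those given by the coarea formula. They have positive densities on the fibers and do not depend on coordinates.

**Lemma A.1.** *Let $(z,z')$ be a grouping, and let $P$ project each tangent space onto the $z$-directions along the $z'$-directions.*

*(a) Every affine function of $L$ is additive. This holds for any number of groups.*

*(b) If $\psi$ is an additive immersion and $H$ is $D^2\psi$ modulo the image of $D\psi$, then $H(Pv,w)=H(v,Pw)$.*

*(c) Under (V1), if $(\tilde z,z')$ is also a grouping, then $\tilde z\cong z$.*

*Proof.* (a) Jacobians cancel in density ratios. Hence $L=L_z(z)+L_{z'}(z')$, where the summands are the log-density ratios of the groups.

(b) The mixed derivatives of $\psi$ in the coordinates $(z,z')$ vanish, so both sides equal $H(Pv,Pw)$.

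(c) We have $L_{\tilde z}(\tilde z)=L-L_{z'}(z')=L_z(z)$. Since $L_{\tilde z}$ is an immersion, $\partial\tilde z/\partial z'=0$ at fixed $z$. By connectedness, $\tilde z$ is a smooth function of $z$. The converse is symmetric. ∎

### A.1 Proof of Theorem 3.1

**Step 1: two matrices.** Put $N=n-1$. Partition $\{1,\dots,N\}$ into consecutive blocks in two ways, $\mathcal P$ and $\mathcal Q$, according to the two lists. For small $\varepsilon>0$, choose an $N\times N$ matrix $A$ with entries in $[0,\varepsilon]$ such that, with $A'=A-\varepsilon\mathbf 1\mathbf 1^\top$:

- $A_{ij}=0$ if $i$ lies in an earlier $\mathcal P$-block than $j$;
- $A'_{ij}=0$ if $i$ lies in a later $\mathcal Q$-block than $j$;
- the off-diagonal entries of $A$ within $\mathcal P$-blocks, and of $A'$ within $\mathcal Q$-blocks, are nonzero.

The first condition concerns $i<j$ and the second concerns $i>j$, so they are compatible. Setting all remaining entries of $A$ to $\varepsilon/2$ gives the third.

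**Step 2: two parametrizations of one region.** Take $g$ from Sec. 5. Its derivative increases strictly from $1$ to $3$, and $g''$ vanishes only at $0$. Apply $g$ coordinatewise, and write $\Delta(t)=\operatorname{diag}(g'(t_i))$. For $(t,\tau)\in\mathbb R^N\times\mathbb R$, define
$$\Phi(t,\tau)=\big(g(t)+At,\ \tau-\mathbf 1^\top t\big),\qquad \Phi'(t,\tau)=\big(g(t)+At-\varepsilon\tau\mathbf 1,\ \tau-\mathbf 1^\top t\big).$$

If $\|C\|<1$, then $t\mapsto g(t)+Ct$ is a diffeomorphism of $\mathbb R^N$. Indeed, its Jacobian is invertible, and $t\mapsto g^{-1}(x-Ct)$ is a contraction for every $x$. Thus $\Phi$ is a diffeomorphism of $\mathbb R^n$. So is $\Phi'$, because adding $\varepsilon$ times its last coordinate to the others gives $g(t)+A't$.

The Jacobian determinants are $\det(\Delta+A)$ and $\det(\Delta+A')$, both positive. The map $\Phi^{-1}\circ\Phi'$ fixes the hyperplane $\tau=0$ pointwise and preserves orientation, so it preserves each side. Hence $\Phi$ and $\Phi'$ map $\{\tau>0\}$ onto the same region $\mathcal S$.

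**Step 3: the model.** Write $\Phi(t,0)=\sum_i\gamma_i(t_i)$. Under $\Phi$, the measure $e^{-\theta^\top x}dx$ on $\mathcal S$ has density
$$e^{-\theta_n\tau}\ \det(\Delta(t)+A)\ \prod_ie^{-\theta^\top\gamma_i(t_i)}.\tag{5}$$
At $\theta=(\mathbf 1,2)$, the derivative of $\theta^\top\gamma_i$ is $\tanh^3t_i+O(N\varepsilon)$. The determinant is bounded, so (5) is integrable for all nearby $\theta$. Choose $n+1$ affinely independent such values as the domains. Then $L$ is an invertible affine function of $x$, which gives (V1).

Since $A$ is block triangular, the determinant in (5) is a product over $\mathcal P$-blocks. These blocks of $t$, together with $\tau$, form a grouping. Under $\Phi'$ we obtain (5) with $A'$ in place of $A$ and another positive rate for $\tau$. This gives the grouping for $\mathcal Q$.

**Step 4: every splitting of a block follows its coordinates.** Fix a block of size $q\ge2$ in either grouping. Let $t\in\mathbb R^q$ now denote its coordinates, and let $C$ be the corresponding diagonal block of $A$ or $A'$. The injective immersion
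$$\psi(t)=\big(g(t)+Ct,\ -\mathbf 1^\top t\big)\in\mathbb R^{q+1}$$
is an affine function of the log-density ratios of this group. Its normal vector is $(\nu(t),1)$, where $\nu=(\Delta+C)^{-\top}\mathbf 1$. For small $\varepsilon$, every $\nu_i$ is positive everywhere. Two facts follow.

1. The form $H$ of $\psi$ is $\operatorname{diag}(\nu_ig''(t_i))$.
2. The vector $\partial_i\psi(0)$ is tangent at $\psi(t)$ only if $t_i=0$, since its inner product with the normal is $(g'(0)-g'(t_i))\nu_i(t)$.

Suppose that $(z,z')$ is a grouping of $t$, with projection $P$. By Lemma A.1, $\psi$ is additive for it, and
$$\nu_jg''(t_j)P_{ji}=\nu_ig''(t_i)P_{ij}.$$
Thus $P_{ji}=0$ wherever $t_i=0\ne t_j$. By continuity, $P$ is diagonal at $t=0$. There the $z$-directions and $z'$-directions are spanned by complementary nonempty sets of coordinates $I$ and $J$.

Let $(z_0,z'_0)$ correspond to $t=0$. For $i\in I$, additivity makes $\partial_i\psi(0)$ tangent at every point $(z_0,z')$. Fact 2 gives $t_I(z_0,z')=0$. Likewise $t_J(z,z'_0)=0$.

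Now $\psi$ is additive both in $(z,z')$ and in the coordinates of $t$. Therefore
$$\psi(t(z,z'))=\psi(t(z,z'_0))+\psi(t(z_0,z'))-\psi(0)=\psi\big(t_I(z,z'_0),\,t_J(z_0,z')\big).$$
By injectivity, $t_I$ is a function of $z$ and $t_J$ is a function of $z'$. So they are independent.

**Step 5: no coordinate splitting is independent.** By (5), independence would make $\log\det(\Delta+C)$ additive in $(t_I,t_J)$. For $i\in I$ and $j\in J$, its mixed derivative with respect to $\Delta_{ii}$ and $\Delta_{jj}$ is
$$-[(\Delta+C)^{-1}]_{ij}\,[(\Delta+C)^{-1}]_{ji}.$$
This rational function of the diagonal of $\Delta$ would vanish on $(1,3)^q$, and hence identically. But at $\Delta=\lambda I$ it is asymptotic to $-C_{ij}C_{ji}\lambda^{-4}\ne0$ as $\lambda\to\infty$. This contradiction shows that every block is irreducible. ∎

### A.2 Proof of Theorem 3.2

Put $w=\Sigma(a)^{-1}y$. By the choice of standard domains, the functions
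$$a_\alpha,\qquad a_\alpha a_\beta,\qquad w_i-\tfrac12[\Sigma(a)^{-1}]_{ii}\tag{6}$$
are affine functions of $L$. This gives (V1).

**Step 1: every stationary subspace gives a grouping.** The map $(a,y)\mapsto(a,r,c)$ has the smooth inverse $y=r+\Sigma(a)Bc$. Given $a$, the vectors $r$ and $c$ are jointly Gaussian and uncorrelated. Also $c\sim\mathcal N(B^\top\theta_u,\sigma_u^2I)$ for every $a$. Hence $((a,r),c_1,\dots,c_{\dim E})$ is a grouping.

**Step 2: every grouping arises this way, with some of the $c_i$ merged.** Let $(z_0,\dots,z_q)$ be a grouping. The functions (6) are additive for it.

Write $a=\sum_lh_l(z_l)$. If $\delta$ and $\delta'$ are increments of two different summands, additivity of $aa^\top$ gives $\delta\delta'^\top+\delta'\delta^\top=0$. So $\delta=0$ or $\delta'=0$. Only one summand is therefore nonconstant, say $a=a(z_0)$. By (6), $w=\sum_lW_l(z_l)$.

Condition on $a$ in the base domain. The $W_l$ are independent, and their sum is $\mathcal N(0,\Sigma(a)^{-1})$. Cramér's theorem states that independent summands of a Gaussian vector are Gaussian, possibly degenerate (see Linnik and Ostrovskii, 1977). After shifting constants, $W_l\sim\mathcal N(0,C_l)$. Only $C_0$ can depend on $a$, and $\sum_lC_l=\Sigma(a)^{-1}$.

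For fixed $a$, the sum map is a diffeomorphism onto $\mathbb R^k$. So each $W_l$ is a closed embedding, with $W_0$ restricted to the fiber over $a$. Its image equals the support $\operatorname{im}C_l$ of its law. Bijectivity then gives $\mathbb R^k=\bigoplus_l\operatorname{im}C_l$.

Since $\sum_lC_l\Sigma=I$, the projections of this direct sum are the $C_l\Sigma$. Consequently,
$$W_l=C_ly,\qquad C_l\Sigma C_l=C_l,\qquad C_l\Sigma C_{l'}=0\quad(l\ne l').$$
For $l\ge1$, write $C_l=B_lB_l^\top$ with $B_l$ of full column rank. Then $z_l\cong B_l^\top y$, and $B=(B_1,\dots,B_q)$ satisfies $B^\top\Sigma(a)B=I$. Step 1 and Lemma A.1(c) give $z_0\cong(a,r)$.

**Step 3: irreducibility.** In an irreducible grouping, each $B_l$ has one column. If $E$ lies in a larger stationary subspace, extend $B$ to a basis of that subspace of the same kind. Step 1 and Lemma A.1(c) then split $(a,r)$.

Conversely, suppose that $(a,r)$ splits. Apply Step 2 to its two parts together with the $c_i$. The group containing $a$ is not a $c_i$, because $c_i$ is independent of $a$. We obtain a stationary subspace of dimension greater than $\dim E$. It contains $E$, since equivalent linear functions of $y$ are proportional. Hence $(a,r)$ is irreducible exactly when $E$ is maximal. ∎

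### A.3 Proof of Corollary 3.3

Whitening $r$ given $a$ gives $(a,r)\cong(a,M(a)y)$, where $M$ is smooth and $M(a)y\mid a\sim\mathcal N(M(a)\theta,\sigma^2I)$. The square matrix $T$ formed by stacking $B^\top$ and $M$ satisfies $T\Sigma T^\top=I$. Therefore
$$M^\top M=\Sigma^{-1}-BB^\top.\tag{7}$$

**Lemma A.2.** *Consider independent groups $(a_j,r_j)\in\mathbb R^{p_j}\times\mathbb R^{k_j}$ with $r_j\mid a_j\sim\mathcal N(M_j(a_j)\theta,\sigma^2I)$. Suppose that the stacked matrix $M(a)$ is square and invertible. Use the standard domains, with products $a_\alpha a_\beta$ only within a group. Then (V1) holds.*

*Suppose also that $k_j\le\binom{p_j}2$ for all $j$, with at most one exception, which has $k_j=1$. Then (V2) holds in suitable linear coordinates within the groups, using a fixed set of $2n+1$ domains.*

*Proof.* Up to constants and scaling, the log-density ratios are $a_\alpha$, $a_\alpha a_\beta$, $|r|^2$, and
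$$\ell_i=(M^\top r)_i-\tfrac12(M^\top M)_{ii}.$$
The map $(a,r)\mapsto(a,\ell)$ is a diffeomorphism, so (V1) holds.

To each non-exceptional coordinate of $r$, assign a different pair $\alpha<\beta$ of modulator coordinates in its group. Add the basis vectors of $a_\alpha$ and $a_\beta$ to its basis vector. Select the following $2n$ functions: all $a_\alpha$, $a_\alpha^2$ and $\ell_i$, the assigned products, and $|r|^2$ if there is an exception.

Suppose that $\partial_v+\sum_b\lambda_b\partial_b^2$ annihilates these functions at a point, where $b$ runs over the new basis.

1. The functions $a_\alpha$ show that $v$ has no $a$-component.
2. The assigned products, and then the squares, give $\lambda_b=0$ for every non-exceptional $b$.
3. Since $\ell$ is an invertible affine function of $r$, we get $v=0$.
4. The function $|r|^2$ removes the exceptional coefficient.

This is (V2). ∎

Now list the edges of $G$ as $\{i_h,j_h\}$ for $h=1,2,\dots$. We allow loops for later use. A vertex with a loop belongs to no independent set. For small rational $\varepsilon>0$, put
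$$\Sigma_G(a)=I+\varepsilon\sum_h(1+a_1^2)^{-h}\big(e_{i_h}e_{j_h}^\top+e_{j_h}e_{i_h}^\top\big).\tag{8}$$

The functions $(1+a_1^2)^{-h}$, $h\ge0$, are linearly independent. So $E$ is stationary exactly when $v_iv_j=0$ for all $v\in E$ and all edges $\{i,j\}$. A vector space is not a union of two proper subspaces, so one endpoint coordinate of each edge vanishes on all of $E$. The maximal stationary subspaces are thus the coordinate subspaces of the maximal independent sets. Thm. 3.2 gives the stated size lists.

For i, take a complete multipartite graph with a part of size $\lambda-1$ for each desired number $\lambda$. Its maximal independent sets are its parts.

For ii, take $p=1$. The largest number of groups is one more than the independence number of $G$. For every $\delta>0$, approximating the latter within $k^{1-\delta}$ is NP-hard (Zuckerman, 2007).

For iii, take a star with $\binom p2$ leaves. Its center gives two groups, which satisfy (V2) by Lemma A.2. Its leaves give $\binom p2+1$ groups. ∎

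### A.4 Proof of Theorem 3.4

For use in Appx. A.6, we also allow indices with $n_j=n'_j=1$. Put
$$p_j=\min(n_j,n'_j)-1,\qquad k_j=n_j-p_j,\qquad k'_j=n'_j-p_j,$$
and let $k=\sum_jk_j=\sum_jk'_j$. All $k_j$ and $k'_j$ are positive. We can therefore choose partitions $(V_j)$ and $(V'_j)$ of $\{1,\dots,k\}$ with these sizes such that $j\in V_j\cap V'_{j+1}$, with subscripts modulo $d$. Neither of $V_j$ and $V'_j$ then contains the other.

If $p_j\ge1$, let $G_j$ join every vertex of $V_j$ to every vertex of $V'_j$, with loops on the intersection. Its maximal independent sets are the complements of $V_j$ and $V'_j$. Let $\Sigma_j(a_j)$ be given by (8), with its own modulator $a_j\in\mathbb R^{p_j}$. If $p_j=0$, let $\Sigma_j=I$.

Apply (3) and whiten, taking for $B$ the coordinate vectors of either complement. This gives two groups, of sizes $n_j$ and $n'_j$, with
$$r_j\mid a_j\sim\mathcal N(M_j\theta,\sigma^2I),\qquad r'_j\mid a_j\sim\mathcal N(M'_j\theta,\sigma^2I).$$
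They are irreducible by Thm. 3.2, or because they are scalars. Writing $\Pi_V$ for a coordinate projection, (7) gives
$$M_j^\top M_j=\Sigma_j^{-1}-I+\Pi_{V_j},\qquad M_j'^\top M'_j=\Sigma_j^{-1}-I+\Pi_{V'_j}.\tag{9}$$

Take the groups $(a_j,r_j)$ to be independent, with common $\theta$ and $\sigma$ and the domains of Lemma A.2. Summing (9), the stacked matrices satisfy
$$M^\top M=I+\sum_j(\Sigma_j^{-1}-I)=M'^\top M'.$$
For small $\varepsilon$ this matrix is positive definite for all $a$, so $O(a)=M'M^{-1}$ is orthogonal. Define $r'=O(a)r$. Then $r'\mid a\sim\mathcal N(M'\theta,\sigma^2I)$, and the $(a_j,r'_j)$ form a second irreducible grouping.

When $p_j\ge1$, the group $(a_j,r_j)$ could only be equivalent to $(a_j,r'_j)$, because they share $a_j$. Their log-density ratios would then agree. Evaluating those of the mean-shift domains at $r=0$ would give equal diagonals in (9), contradicting $V_j\ne V'_j$.

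Finally, the size condition in the theorem says that $k_j,k'_j\le\binom{p_j}2$. Lemma A.2 gives both variability claims. ∎

### A.5 Proof of Theorem 4.1

Let $(z,z')$ be any grouping, with projection $P$.

**Step 1: $P$ induces a projection on the space of $a$.** Write $P$ in blocks for $T_a\oplus T_b$. Since $H(T_a,T_b)=0$, Lemma A.1(b) shows that its off-diagonal blocks satisfy (4). They vanish on a dense set, and hence everywhere. So $P=Q\oplus R$.

The function $L_z(z)$ has derivative $DL\circ P$. Equality of its mixed partial derivatives gives
$$DL_a\,(\partial_wQ)v=DL_b\,(\partial_vR)w\qquad(v\in T_a,\ w\in T_b).$$
By (V1), both sides vanish and $\partial_wQ=0$. Thus $Q$ depends only on $a$.

**Step 2: $Q$ is $0$ or $I$.** Write $a=\pi(z,z')$. The images of $\partial_z\pi$ and $\partial_{z'}\pi$ are $\operatorname{im}Q$ and $\ker Q$. These distributions have constant rank. They are integrable, because the restrictions of $\pi$ to slices supply integral manifolds through every point.

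Choose a local submersion $\phi$ whose fibers are integral manifolds of $\ker Q$. Then $\phi\circ\pi$ is locally independent of $z'$, and $\ker\partial_z\pi=\ker\partial_z(\phi\circ\pi)$. So this kernel does not depend on $z'$, and it defines a foliation of the space of $z$. The same holds with $z$ and $z'$ exchanged.

The kernel of $D\pi$ is the direct sum of these two kernels. The fibers of $\pi$ are connected, being copies of the space of $b$. They are therefore exactly the products of one leaf from each foliation.

Fix $(z_0,z'_0)$. The maps $\pi_1=\pi(\cdot,z'_0)$ and $\pi_2=\pi(z_0,\cdot)$ are submersions onto integral manifolds of $\operatorname{im}Q$ and $\ker Q$. The surjective submersions $\pi$ and $\pi_1\times\pi_2$ have the same fibers. Hence
$$a\cong(\pi_1(z),\pi_2(z')).$$
The two components are independent in every domain. As $a$ is irreducible, one of them has dimension zero.

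**Step 3: if $Q=I$, then $a$ splits off from $z$.** In this case $a$ is a function of $z$. Also $T_a\subseteq\operatorname{im}P$, so $z'$ is a function of $b$.

Fix $a_0$ and put $e=z(a_0,b)$. The map $b\mapsto(e,z')$ is a diffeomorphism onto the product of $\{z:a(z)=a_0\}$ with the space of $z'$. Conditioning on $a=a_0$ leaves the law of $b$ unchanged and preserves the independence of $z$ and $z'$. So $e$ and $z'$ are independent.

Thus $((a,e),z')$ is a grouping, and Lemma A.1(c) gives $z\cong(a,e)$. If $z$ is irreducible, then $e$ has dimension zero and $z\cong a$.

**Step 4: conclusion.** An irreducible grouping $(z_1,\dots,z_q)$ has $q\ge2$, since the model splits. Apply Steps 1 and 2 to each $z_l$ against the remaining groups. The resulting $Q_l\in\{0,I\}$ sum to $I$, so one of them equals $I$. Step 3 gives $z_l\cong a$ for that $l$. ∎

### A.6 Proof of Theorem 4.2

**All sizes at most two.** (V2) implies (V1), so by Thm. 4.1 it suffices to prove rigidity. Let $T_j$ be the tangent space of group $j$. Since $H$ vanishes between different groups, we can check (4) for each pair $\xi:T_l\to T_j$ and $\zeta:T_j\to T_l$ with $j\ne l$.

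Regard $H$ as a linear map on symmetric tensors, and write $v\cdot w$ for the symmetric product. By (V2), the $n$ vectors $H(\partial_i,\partial_i)$ are linearly independent. As $\binom{n_j}2=n_j-1$ for $n_j\le2$, this gives
$$\dim\ker H|_{\mathrm{Sym}^2T_j}\le n_j-1,\qquad \dim\ker H|_{\mathrm{Sym}^2T_j\oplus\mathrm{Sym}^2T_l}\le n_j+n_l-2.\tag{10}$$

For nonzero $v\in T_j$, the space $v\cdot T_j$ has dimension $n_j$, so $H(v,T_j)\ne0$. The same holds for $T_l$. Hence if one of $\xi$ and $\zeta$ vanishes, so does the other.

Otherwise, choose $v_1$ and $w_1$ with $\zeta v_1\ne0$ and $\xi w_1\ne0$. By (4), the map
$$\Psi(v\otimes w)=(v\cdot\xi w,\ -\zeta v\cdot w)$$
takes values in the second kernel in (10). We show that its rank is at least $n_j+n_l-1$, a contradiction.

- If one size is $1$, this follows because $\Psi$ is injective on $T_j\otimes w_1$ and on $v_1\otimes T_l$.
- If both sizes are $2$ and $\xi$ or $\zeta$ is invertible, one component of $\Psi$ maps onto a three-dimensional space.
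- If both sizes are $2$ and neither map is invertible, take nonzero $v_0\in\ker\zeta$ and $w_0\in\ker\xi$. The images of $v_0\otimes w_1$ and $v_1\otimes w_1$ have independent first components. The image of $v_1\otimes w_0$ is nonzero with first component zero. So the rank is at least $3$.

**Some size at least three.** Say $n_1\ge3$. Apply the construction of Appx. A.4 with both lists equal to $(n_1,n_2)$. It gives two irreducible groupings, and the first group of one does not occur in the other. Here $k_1=k_2=1$ and $p_1\ge2$.

For each $j\ge3$, append an independent modulator $a_j\in\mathbb R^{n_j}$ with $k_j=0$ and its own standard tilts. It is irreducible by the argument for $a$ in Step 2 of Appx. A.2. Lemma A.2 applies to both groupings, with group $2$ as the only possible exception. They have the prescribed sizes, satisfy (V2), and are different. ∎
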